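# Publishing Sparse Vectors under Differential Privacy at the Optimal Rate and with Almost No Privacy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Hillebrand, Suppakitpaisarn and Shibuya showed that the $\varepsilon$-randomized response of a vector with $d$ non-trivial entries can be reproduced exactly from $O(\varepsilon d)$ bits. Their privacy guarantee multiplies $\varepsilon$ by more than two. We reduce this multiplier to $1+\eta$, for any $\eta>0$. At the same time, we reduce the expected length to $(1+\eta)Dd\log_2e$ bits plus a constant, where $D=\varepsilon(e^\varepsilon-1)/(e^\varepsilon+k-1)$ and $k$ is the alphabet size. For small $\varepsilon$, this rate is quadratic in $\varepsilon$. Encoding takes time linear in $d$, no cost depends on the dimension, and the server needs no bound on $d$. We also prove that the rate $D$ is optimal and that the privacy slack $\eta$ cannot be removed.

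## 1 Introduction

**Differential privacy** [7] limits what a released message reveals about the data behind it. When users do not trust the server, a basic tool is **randomized response**, which perturbs each entry of a user's vector independently. It satisfies **metric differential privacy** [2] for the Hamming distance.

Adjacency lists, rating vectors and lists of genetic variants are **sparse**: they differ from a public reference vector in only $d\ll n$ of their $n$ entries. Their randomized responses are dense, so sending one directly takes a number of bits linear in $n$.

Shared randomness can reduce this cost. Rejection sampling [8] and importance sampling [15] reproduce a private mechanism approximately. The Poisson private representation (PPR) of Liu, Chen, Özgür and Li [12] reproduces it exactly, with a length close to a KL divergence. Its privacy guarantee against the server is $2\alpha\varepsilon$, for a parameter $\alpha>1$, and on our inputs its running time is exponential in $\varepsilon d$.

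Hillebrand, Suppakitpaisarn and Shibuya [10] apply PPR to $\Theta(\varepsilon d)$ random blocks. Their Theorems 5–7 give privacy $2\alpha\varepsilon$, length $O(\varepsilon d)$, and time $O(d)$ for small $\varepsilon$. The server sees the number of blocks, so this guarantee treats $d$, or a bound on it, as public.

Three other works are close to ours. All concern binary vectors.

- Patel, Persiano, Seo and Yeo [14] subsample a set of publicly bounded size and store the sample in a linear system. They report the error rate of randomized response with about $\varepsilon d\log_2e$ bits, either under approximate privacy or under pure privacy with $O(d)$ access time.
- Bang and Lee [3] study exact simulation with fixed-length messages, which needs about $\varepsilon d\log_2e$ bits. They preserve the worst-case bound $2\varepsilon d$ between arbitrary sparse inputs at an extra cost of about $\log\log n$ bits, and remove the dependence on $n$ by relaxing that bound slightly. This does not give a guarantee near $\varepsilon$ for one entry. They also show that revealing nothing beyond the output costs $\Theta(d\log(n/d))$ bits.
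- Guo and Li [9] show that a KL divergence per key is the optimal space for membership filters with two-sided error, without a privacy requirement.

### 1.1 Our Contributions

Let $k\ge2$ be the alphabet size, and put
$$D=\frac{\varepsilon(e^\varepsilon-1)}{e^\varepsilon+k-1}.$$
We always have $D<\varepsilon$, and $D\sim\varepsilon^2/k$ as $\varepsilon\to0$.

> **Main result (Theorems 2–4).** For all $\varepsilon>0$, $k\ge2$ and $\eta\in(0,1]$, there are a constant $K$ and a protocol with the following properties, for every $n$ and every input.
>
> - The decoded vector has exactly the law of $\varepsilon$-randomized response.
> - The server's whole view satisfies pure $(1+\eta)\varepsilon$-metric differential privacy.
> - If the input has $d$ non-trivial entries, the expected length is at most $(1+\eta)Dd\log_2e+6K$ bits and the expected encoding time is $2^{O(K)}(d+1)$.
>
> For fixed $k$ and $\varepsilon\le1$, we have $K=O(\eta^{-2}\log(2/(\eta\varepsilon)))$.

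The constant in this running time is large. The first stage of the protocol can also be used alone, and we call it the *fast protocol*. It already has privacy $(1+\eta)\varepsilon$, and its time bound does not depend on $\varepsilon$. The table compares the bounds for fixed $k$, $\eta$ and $\alpha$, omitting additive terms independent of $d$.

| Protocol | Privacy | Expected bits | Encoding time |
|---|---|---|---|
| PPR on the whole vector [12] | $2\alpha\varepsilon$ | $(1+o(1))Dd\log_2e$ | exponential in $\varepsilon d$ |
| Hillebrand et al. [10] | $2\alpha\varepsilon$, with $d$ public | $O(\varepsilon d)$ | $O(d)$ for small $\varepsilon$ |
| Fast protocol | $(1+\eta)\varepsilon$ | $O(\varepsilon d)$ | $O(d)$ for all $\varepsilon$ |
| Main protocol | $(1+\eta)\varepsilon$ | $(1+\eta)Dd\log_2e$ | $O_\varepsilon(d)$ |

Theorem 5 shows that both leading constants of the main protocol are optimal. No exact protocol has a rate below $D$ as $n/d\to\infty$, even without privacy. With privacy exactly $\varepsilon$, a protocol that is exact on all inputs needs a number of bits linear in $n$.

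The $\Omega(\varepsilon d)$ space bound stated in [14] is consistent with our result when $\varepsilon$ is bounded away from zero. Our result shows that, with free shared randomness, its constant must vanish as $\varepsilon\to0$.

## 2 Preliminaries

### 2.1 Tail Bounds

**Theorem 1 (Hoeffding, Bernstein, Chernoff; see [5]).** *Let $S$ be a sum of $t$ independent random variables.*

*(a) If each lies in $[-\varepsilon,\varepsilon]$ and $z>0$, then $\Pr[S\ge \mathbb ES+z]\le e^{-z^2/(2t\varepsilon^2)}$.*

*(b) If each lies in $[0,\tau]$ and has mean at most $1$, and $0<\xi\le1$, then $\Pr[|S-\mathbb ES|>\xi t]\le2e^{-t\xi^2/(3\tau)}$.*

*(c) If each lies in $\{0,1\}$, $\mathbb ES\le\mu$ and $0<\gamma\le1$, then $\Pr[S\ge(1+\gamma)\mu]\le e^{-\gamma^2\mu/3}$.*

### 2.2 Randomized Response

Let $\Sigma=\{0,\dots,k-1\}$ and $V=\Sigma\setminus\{0\}$. We give $V$ the structure of a cyclic group, with operations $\oplus$ and $\ominus$. By relabeling the symbols of each coordinate, we may take the reference vector to be zero. Put
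$$Z=e^\varepsilon+k-1,\qquad q=\frac{k-1}{Z},\qquad \theta=1-e^{-\varepsilon}\le\min\{\varepsilon,1\}.$$

**Definition 1.** Randomized response maps $x\in\Sigma^n$ to a sample of $P_x=\prod_iP_{x_i}$, where $P_v(v)=e^\varepsilon/Z$ and $P_v(y)=1/Z$ for $y\ne v$.

For $v\in V$, the ratio $L_v(y)=P_v(y)/P_0(y)$ equals $e^\varepsilon$ at $y=v$, equals $e^{-\varepsilon}$ at $y=0$, and equals $1$ elsewhere. Hence $D=\mathbb E_{P_v}\ln L_v$ is the KL divergence of $P_v$ from $P_0$.

Let $R_v$ be the law that returns $v$ with probability $1-q$ and a uniform element of $V$ otherwise. Comparing the masses of the three kinds of symbols gives
$$P_v=(1-\theta)P_0+\theta R_v.\tag{1}$$

### 2.3 Protocols and Differential Privacy

The user and the server share randomness $U$ that is independent of $x$. The user also has private coins, and sends a message $M$ from a prefix-free code. The server computes $Y\in\Sigma^n$ from $(M,U)$.

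**Definition 2.** A protocol is *exact* if $Y\sim P_x$ for every $x\in\Sigma^n$. It is *$\varepsilon'$-private* if, for every value of $U$, changing one coordinate of $x$ changes the conditional probability of each message by a factor of at most $e^{\varepsilon'}$.

By chaining, the view $(M,U)$ of an $\varepsilon'$-private protocol satisfies $\varepsilon'$-metric differential privacy.

The input is given as a list of its nonzero entries. As in [10], shared randomness is free and can be accessed at any position in constant time. Real arithmetic and uniform sampling have unit cost.

## 3 Our Algorithm: Filtering, Then Compressing

**Issue: the total weight of the candidates.** Suppose that the user picks one of several shared candidates, with probability proportional to its likelihood. Changing an entry can multiply the weight of that candidate by $e^{\varepsilon}$. It can also change the total weight by a comparable factor, which doubles the privacy budget.

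**Idea 1: a table of fixed weight.** By (1), we may keep each nonzero entry with probability $\theta$ and simulate $R_{x_i}$ on the kept entries. This subsampling step comes from Patel et al. [14]. We store the kept entries in a Bloom filter [4] with one hash function, and pad it to a fixed number of nonzero cells. The padding makes the outputs at all other coordinates exactly independent. Subsampling means that privacy needs only an upper bound on the effect of inserting an entry. This allows us to choose the table size with one-sided noise, so the table never overflows.

**Idea 2: exact compensation for collisions.** A cell can store the value of only one entry. We compensate by storing values slightly more often as the table fills, in the spirit of attenuation in online rounding [1].

Fix $\delta\in(0,1/10]$ and an integer $\ell_0\ge1$. For each *level* $\ell\ge\ell_0$, let
$$w=\lceil(1+1/\delta)(\ell+1)\rceil,\qquad B=\lceil w/q\rceil.$$
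These satisfy
$$w\le qB\le w+1\le(1+\delta)(w-\ell).\tag{2}$$
Let $\Omega_\ell$ be the set of *tables* $a\in\Sigma^B$ with exactly $w$ nonzero cells. For every level and every coordinate $i$, the parties share three independent variables:

- a uniform cell $h(i)\in[B]$;
- a uniform mask $\sigma(i)\in V$;
- a bit $\zeta(i)$ of mean $(qB-w)/(B-w)$.

From now on, until Section 4.4, $U$ denotes the collection of these variables. We omit the level from the notation.

> **Algorithm 1: Filter$(x)$**
>
> 1. Form $T$ by keeping each $i$ with $x_i\neq0$ independently with probability $\theta$.
> 2. Draw an integer $\Gamma\ge0$ with $\Pr[\Gamma\ge g]=(1+\delta)^{-g}$. Set $\ell=\max\{\ell_0,|T|+\Gamma\}$.
> 3. Give the cells of $h(T)$ the *ranks* $0,\dots,r-1$ in increasing order. In each such cell, choose a *leader* uniformly among the elements of $T$ hashed there.
> 4. For each rank $j$, independently with probability $\lambda_j=(1-q)B/(B-j)$, *pin* its leader $i$ by writing $x_i\ominus\sigma(i)$ in the cell. Otherwise write a uniform element of $V$.
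> 5. Fill $w-r$ uniformly chosen other cells with independent uniform elements of $V$, and set the rest to zero. Return $\ell$ and this table $a$.

Here $\lambda_j\le1$, because $j\le\ell\le qB$.

> **Algorithm 2: Decode$(\ell,a,i)$**
>
> If $a_{h(i)}\ne0$, return $Y_i=a_{h(i)}\oplus\sigma(i)$. Otherwise return $Y_i=\sigma(i)$ if $\zeta(i)=1$, and $Y_i=0$ if $\zeta(i)=0$.

The *raw description* of $(\ell,a)$ lists $\ell$ in unary, the gaps between nonzero cells in the Elias gamma code, and the nonzero values. A gap $g$ takes at most $2\log_2g+1$ bits, so by concavity the total is at most $\ell+w(2\log_2(B/w)+2+\log_2k)$. Since $w\le3\ell/\delta$, $B/w\le2Z$ and $2\le k<Z$, this is at most
$$\Lambda\ell,\qquad\text{where }\Lambda=22\,\delta^{-1}\log_2Z.\tag{3}$$

The **fast protocol** runs Filter with $\delta=\eta/10$ and $\ell_0=1$, and sends the raw description.

**Issue: the table is too long.** For small $\varepsilon$, it takes order $\varepsilon d$ bits, while our target is order $\varepsilon^2d$.

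**Idea 3: a codebook with a gradual escape.** At a fixed level, the set of tables does not depend on $n$. We can therefore find one list of candidate tables on which the total weight is close to its mean for all inputs at once. The proof is a sampling argument of the kind used by Newman [13]. Bang and Lee [3] also condition a list on such empirical averages.

A short list cannot represent tables of very high likelihood, so the encoder sometimes escapes to the raw description. A sharp threshold for escaping would violate privacy. We let the escape probability grow like a small power of the likelihood.

The main protocol uses
$$\gamma=\frac{\eta}{20},\qquad\delta=\frac{\gamma D}{10\varepsilon},\qquad\nu=\frac{\gamma^2}4\min\Big\{D,\frac{D^2}{\varepsilon^2}\Big\}.$$
Let $s$ be the least integer such that $s\ge\Lambda$, $s\ge3/(\gamma\theta)$ and $\nu s\ge10\ln s$. Put
$$K=Ds,\qquad\ell_0=2s,\qquad\beta=e^{-\nu s},\qquad\tau=e^{(1+3\gamma)K},\qquad N=\lceil6\tau s^6/\beta^2\rceil.$$
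We will use the immediate consequences
$$\theta s\ge60,\qquad 1/\delta\le s/22,\qquad\log_2Z\le s/220,\qquad\nu\le\gamma^2/4,\qquad\nu s\le\gamma K/80.\tag{4}$$
For fixed $k$ and $\varepsilon\le1$, we have $D=\Theta(\varepsilon^2)$, $\nu=\Theta(\eta^2\varepsilon^2)$ and $\Lambda=O(1/(\eta\varepsilon))$. This gives $K=O(\eta^{-2}\log(2/(\eta\varepsilon)))$.

Let $p_x(\ell,a)$ be the probability, given $U$, that Filter$(x)$ returns $(\ell,a)$. Write $\Omega=\Omega_{\ell_0}$, and define
$$G_x(\ell,a)=|\Omega_\ell|\,p_x(\ell,a),\qquad\psi(z)=\beta+(1-\beta)\Big(\frac z{z+\tau}\Big)^\gamma.$$
The *escape probability* $\psi_x(\ell,a)$ is $\psi(G_x(\ell,a))$ if $\ell=\ell_0$, and is $1$ otherwise. For $a\in\Omega$, put
$$f_x(a)=G_x(\ell_0,a)\big(1-\psi_x(\ell_0,a)\big),\qquad\bar f_x=\frac1{|\Omega|}\sum_{a\in\Omega}f_x(a)\le1-\beta.$$

A *symmetry* $\pi$ of $\Omega$ permutes the cells and adds a cell-dependent element of $V$ to each nonzero cell. The symmetries form a group that acts transitively on $\Omega$. A codebook $a^1,\dots,a^N\in\Omega$ is *balanced* if, for all $n$, $x$, $U$ and $\pi$,
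$$\hat f_x:=\frac1N\sum_{j=1}^Nf_x(\pi a^j)\quad\text{satisfies}\quad|\hat f_x-\bar f_x|\le\beta/s.\tag{5}$$
Lemma 4 shows that a balanced codebook exists. We fix one as part of the protocol. Note that (5) implies $\hat f_x<1$.

> **Algorithm 3: Block$(x)$**, with a shared uniform symmetry $\pi$
>
> 1. Choose each index $j\in[N]$ with probability $f_x(\pi a^j)/N$. If an index is chosen, send a flag bit and $j$. The server recovers $(\ell_0,\pi a^j)$.
> 2. With the remaining probability $1-\hat f_x$, run Filter$(x)$ repeatedly, with the same $U$ and fresh private coins. Accept each output with probability $\psi_x(\ell,a)$. Send the other flag bit and the raw description of the first accepted output.

**Idea 4: a private number of blocks.** To obtain linear time, we use the random partition of [10]. We choose the number of blocks from a noisy count.

> **Algorithm 4: the main protocol**
>
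> 1. Let $s_0=s/(1+\gamma)$, and draw a Laplace variable $\Xi$ of scale $1/(\gamma\varepsilon)$. Send $m=1+\lceil\max\{0,d+\Xi\}/s_0\rceil$ in unary.
> 2. Using further shared randomness, assign the coordinates independently and uniformly to $m$ blocks.
> 3. Run Block on the restriction of $x$ to each block, with independent symmetries and private coins.
>
> The server obtains $Y_i$ by applying Decode to the table recovered for the block of $i$.

## 4 Theoretical Analysis

### 4.1 Output Distribution and Privacy

**Theorem 2.** *Both protocols are exact. The main protocol is $(1+\eta)\varepsilon$-private, and the fast protocol is $(\varepsilon+\eta\min\{\varepsilon,1\})$-private.*

The first three lemmas hold for all $\delta\in(0,1/10]$ and $\ell_0\ge1$.

**Lemma 1.** *Decoding the output of Filter$(x)$ gives $Y\sim P_x$.*

*Proof.* Condition on $T$ and $\ell$, and let $S\subseteq T$ be the set of pinned elements. The set $S$ does not depend on the masks, and its law is invariant under permutations of $T$. Its size is $\sum_{j<r}I_j$, where $r=|h(T)|$ and the $I_j\sim\mathrm{Bernoulli}(\lambda_j)$ are independent of each other and of $h$.

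To find the law of this sum, reveal the cells of the elements of $T$ one at a time. Credit $I_j$ to the element that raises the number of occupied cells from $j$ to $j+1$. Given the past, with $j$ cells occupied, the next element receives credit $1$ with probability $(1-j/B)\lambda_j=1-q$. Thus $|S|\sim\mathrm{Bin}(|T|,1-q)$. By permutation invariance, $S$ contains each element of $T$ independently with probability $1-q$.

Now condition also on $h|_T$, the private coins, and the masks of $S$. These determine $a$. The variables $Y_i$ are then independent, with the following laws.

- If $i\in S$, then $Y_i=x_i$.
- If $i\in T\setminus S$, its cell is nonzero and its mask is still uniform, so $Y_i$ is uniform on $V$.
- If $i\notin T$, then $Y_i\neq0$ with probability $\frac wB+\frac{B-w}B\cdot\frac{qB-w}{B-w}=q$, and in that case it is uniform on $V$. Thus $Y_i\sim P_0$.

Given $T$, the output therefore has law $\prod_{i\in T}R_{x_i}\prod_{i\notin T}P_0$. Averaging over $T$ and using (1) finishes the proof. ∎

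In the next two lemmas, we choose the leaders by drawing a private uniform order $\prec$ on $[n]$ and taking the first element of $T$ in each cell.

**Lemma 2.** *Fix $U$, $\prec$, $T$, a level $\ell\ge|T|$ and $a\in\Omega_\ell$. Let $Y$ be the decoding of $(\ell,a)$, and let $F(T)$ be $|\Omega_\ell|$ times the probability that steps 3–5 produce $a$. If $a$ vanishes on a cell of $h(T)$, then $F(T)=0$. Otherwise*
$$F(T)=\prod_{j<r}g_j(b_j),\qquad g_j(b)=\frac{qB(1+be^\varepsilon)-j}{w-j},$$
*where $b_j=\mathbf 1[Y_i=x_i]$ for the leader $i$ of rank $j$.*

*Proof.* The first case is clear. In the second, the probability is
$$\binom{B-r}{w-r}^{-1}(k-1)^{-(w-r)}\prod_{j<r}\Big(\frac{1-\lambda_j}{k-1}+\lambda_jb_j\Big).$$
Multiplying by $|\Omega_\ell|=\binom Bw(k-1)^w$ gives
$$\prod_{j<r}\frac{B-j}{w-j}\big(1-\lambda_j+(k-1)\lambda_jb_j\big).$$
Finally, $(B-j)(1-\lambda_j)=qB-j$ and $(B-j)(k-1)\lambda_j=e^\varepsilon qB$. ∎

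**Lemma 3.** *Fix $U$ and $(\ell,a)$, and let $Y$ be the decoded vector.*

*(a) If $x$ and $x'$ differ in one coordinate, then $0<G_x(\ell,a)\le e^{\varepsilon+10\delta\theta}G_{x'}(\ell,a)$.*

*(b) If $x$ has $t$ nonzero entries, then $G_x(\ell,a)\le e^{10\delta\theta t}\prod_{i:x_i\ne0}L_{x_i}(Y_i)$.*

*Proof.* Let $\kappa(j)$ be the probability of choosing level $\ell$ when $|T|=j$. It is positive for $j\le\ell$ and zero for $j>\ell$. Moreover,
$$\kappa(j+1)\le(1+\delta)\kappa(j).$$
Indeed, for $\ell>\ell_0$ we have $\kappa(j)=\Pr[\Gamma=\ell-j]$, and for $\ell=\ell_0$ the function $\kappa$ is nonincreasing.

Put $W(T)=\kappa(|T|)F(T)$, with $W(T)=0$ if $|T|>\ell$. Then $G_x(\ell,a)=\mathbb E_{T,\prec}W(T)$. The term $T=\emptyset$ shows that this is positive.

By (2), for $0\le j<\ell$,
$$1\le g_j(0)\le1+\delta,\qquad 1\le\frac{g_j(1)}{g_j(0)}\le1+(1+\delta)e^\varepsilon,\qquad\frac{g_{j+1}(b)}{g_j(b)}\le\frac{w-j}{w-j-1}.\tag{6}$$

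Fix $\prec$, a coordinate $i$, and a set $T\not\ni i$. We claim that inserting $i$ with value $v\in V$ gives
$$W(T\cup\{i\})=W(T)\cdot A\,\big(1+c\,\mathbf 1[Y_i=v]\big),\tag{7}$$
where $A\in[0,(1+\delta)^3]$ and $c\in[0,(1+\delta)e^\varepsilon]$ do not depend on $v$, and $A=0$ if $Y_i=0$.

If $W(T)=0$, $|T|=\ell$ or $a_{h(i)}=0$, the left side vanishes and we take $A=c=0$. This covers $Y_i=0$. Otherwise $\kappa$ contributes a factor of at most $1+\delta$. Writing $b=\mathbf 1[Y_i=v]$, we have three cases for $F$.

1. The element $i$ does not become a leader. Then $F$ is unchanged.
2. It replaces the leader of rank $j$. Then $F$ is multiplied by $g_j(b)/g_j(b_j)$, and $g_j(b_j)\ge1$.
3. It occupies a new cell, of rank $j$. Then $F$ gains the factor $g_j(b)$, and the later ranks increase by one. By (6) and telescoping, these shifts contribute a factor of at most $w/(w-\ell)\le1+\delta$, which does not depend on $v$.

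In each case, (6) gives (7).

Let $x^v$ be $x$ with coordinate $i$ set to $v\in\Sigma$. Let $T$ be the subsample of the other coordinates. By (7),
$$G_{x^v}(\ell,a)=\mathbb E_{T,\prec}[W(T)\phi_v],$$
where $\phi_0=1$ and $\phi_v=1-\theta+\theta A(1+c\mathbf 1[Y_i=v])$ for $v\in V$.

We have $(1+\delta)^4\le1+5\delta$ and $1+\theta e^\varepsilon=e^\varepsilon$. So for $v\in V$,
$$e^{-\varepsilon}\le\phi_v\le1-\theta+\theta(1+5\delta)(1+e^\varepsilon)\le e^\varepsilon(1+10\delta\theta).$$
For $v,v'\in V$,
$$\frac{\phi_v}{\phi_{v'}}\le1+\frac{\theta cA}{1-\theta+\theta A}\le1+\theta c\max\{1,A\}\le1+\theta(1+5\delta)e^\varepsilon=e^\varepsilon(1+5\delta\theta).$$
Taking expectations proves (a).

For (b), note that $\phi_v=e^{-\varepsilon}$ if $Y_i=0$, and $\phi_v\le1+5\delta\theta$ if $Y_i\notin\{0,v\}$. Hence $\phi_v\le e^{10\delta\theta}L_v(Y_i)$ in all cases. Insert the nonzero entries one at a time, starting from the zero vector, for which $G=\kappa(0)\le1$. ∎

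The remaining lemmas use the parameters of the main protocol.

**Lemma 4.** *A list of $N$ independent uniform tables is balanced with probability at least $1-2e^{-s^4}$.*

*Proof.* Since $u^\gamma\ge u$ on $[0,1]$, we have $z(1-\psi(z))\le z\tau/(z+\tau)\le\tau$. Thus $0\le f_x\le\tau$. Let $t$ be the number of nonzero entries of $x$.

Suppose first that $t\ge s^3$. By (3), $|\Omega|\le4^{s\Lambda}\le4^{s^2}$. Therefore, by (4),
$$f_x(a)\le|\Omega|\Pr[|T|\le2s]\le4^{s^2+s}\,\mathbb E\,2^{-|T|}\le e^{3s^2-\theta t/2}\le e^{-s^2}\le\beta/s.$$
So (5) holds for every codebook.

Now suppose that $t<s^3$. List the nonzero coordinates $i$ in nondecreasing order of $h(i)$. For each, record the cell that $\pi$ moves to $h(i)$, and the symbol in that cell that would lead to $Y_i=x_i$. By Lemma 2, this word over $[B]\times V$ determines the function $a\mapsto f_x(\pi a)$.

By (4), $w\le6s/\delta\le s^2$ and $Bk\le2Z^2s^2\le e^s$. So, over all $n$, $x$, $U$ and $\pi$, there are at most $(Bk)^{s^3}\le e^{s^4}$ such functions. Each has mean $\bar f_x\le1$. By Theorem 1(b), each violates (5) with probability at most
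$$2e^{-N\beta^2/(3\tau s^2)}\le2e^{-2s^4}.$$
A union bound finishes the proof. ∎

The proof also shows that balance can be verified by a finite computation that depends only on $\varepsilon$, $\eta$ and $k$.

**Lemma 5.** *Block is $(1+4\gamma)\varepsilon$-private. Given $U$, and averaged over $\pi$, the pair recovered by the server has law $p_x$, and the raw description of $(\ell,a)$ is sent with probability $p_x(\ell,a)\psi_x(\ell,a)$.*

*Proof.* A trial in step 2 is accepted with probability $1-\bar f_x$. Given $U$ and $\pi$, the raw description of $(\ell,a)$ is therefore sent with probability
$$\frac{1-\hat f_x}{1-\bar f_x}\;p_x(\ell,a)\,\psi_x(\ell,a).\tag{8}$$
Each $\pi a^j$ is uniform on $\Omega$. Hence $\mathbb E_\pi\hat f_x=\bar f_x$, and (8) averages to $p_x\psi_x$. For the same reason, $(\ell_0,a)$ is recovered from an index with probability $f_x(a)/|\Omega|=p_x(1-\psi_x)$. The two contributions add up to $p_x$.

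For privacy, fix $U$ and $\pi$ and change one coordinate. By Lemma 3(a), $\ln G_x$ changes by at most $(1+\gamma)\varepsilon$. With $u=z/(z+\tau)$,
$$0\le z\psi'(z)=(1-\beta)\gamma u^\gamma(1-u)\le\min\{\gamma\psi(z),\,1-\psi(z)\},$$
where the second bound in the minimum uses $\gamma(1-u)\le1-u^\gamma$. So, as functions of $\ln z$, the slope of $\ln(z(1-\psi(z)))$ lies in $[0,1]$, and the slope of $\ln(z\psi(z))$ lies in $[1,1+\gamma]$.

It follows that the log-probability of an index changes by at most $(1+\gamma)\varepsilon$, and that $\ln(p_x\psi_x)$ changes by at most $(1+\gamma)^2\varepsilon$. By (5) and $1-\bar f_x\ge\beta$, the fraction in (8) lies in $[1-1/s,1+1/s]$. Its logarithm therefore changes by at most $3/s\le\gamma\varepsilon$. Finally, $(1+\gamma)^2+\gamma\le1+4\gamma$. ∎

*Proof of Theorem 2.* Lemmas 1 and 3(a) give the claims for the fast protocol.

In the main protocol, condition on $m$ and the partition. The blocks are then independent, and each is exact by Lemmas 1 and 5. Hence $Y\sim P_x$.

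Now fix all shared randomness and change one coordinate. This changes $d$ by at most one, so the probability of each $m$ changes by a factor of at most $e^{\gamma\varepsilon}$. Given $m$, only one block has a different input. By Lemma 5, the total privacy loss is at most $(1+5\gamma)\varepsilon\le(1+\eta)\varepsilon$. ∎

### 4.2 Communication Cost

**Theorem 3.** *On every input with $d$ nonzero entries, the expected length of the main protocol is at most*
$$(1+\eta)Dd\log_2e+6K.$$
*The expected length of the fast protocol is $O\big(\eta^{-1}\varepsilon d\log k+\eta^{-2}(\varepsilon+\log k)\big)$, with an absolute constant.*

**Lemma 6.** *On an input with $t$ nonzero entries, Block spends at most $\Lambda(10s\beta+4t\,\mathbf 1[t>s])$ bits on raw descriptions in expectation.*

*Proof.* By Lemma 5 and (3), this cost is at most $\Lambda\,\mathbb E[\ell\,\psi_x(\ell,a)]$, where the expectation is over $U$ and one run of Filter. If $t>s$, it suffices to note that $\mathbb E\ell\le2s+t+1/\delta\le4t$.

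Suppose that $t\le s$. If $\ell>2s$, then $\Gamma>s$ and $\ell\le s+\Gamma$. Since $\delta/2\ge\nu$, we have $\Pr[\Gamma>s]\le e^{-\delta s/2}\le\beta$. By memorylessness, these levels contribute at most
$$(2s+1+1/\delta)\beta\le4s\beta.$$

It remains to treat $\ell=2s$. By Lemma 1, $\sum_{i:x_i\ne0}\ln L_{x_i}(Y_i)$ is a sum of $t\le s$ independent terms in $[-\varepsilon,\varepsilon]$, each with mean $D$. By Theorem 1(a), it exceeds $(1+\gamma)K$ with probability at most $e^{-\gamma^2D^2s/(2\varepsilon^2)}\le\beta$.

Outside that event, Lemma 3(b) and $10\delta\theta\le\gamma D$ give $G_x\le e^{(1+2\gamma)K}$. Then
$$\psi(G_x)\le\beta+(G_x/\tau)^\gamma\le\beta+e^{-\gamma^2K}\le2\beta.$$
So this level contributes at most $2s\cdot3\beta=6s\beta$. ∎

*Proof of Theorem 3.* Since $\mathbb E|\Xi|=1/(\gamma\varepsilon)\le s_0$, we have $\mathbb Em\le3+d/s_0$.

Call a block *overloaded* if it has more than $s$ nonzero entries. We have $m\ge d/s_0$ unless $\Xi<-s_0$, which has probability $\frac12e^{-\gamma\varepsilon s_0}\le\beta$. Given $m\ge d/s_0$, Theorem 1(c) shows that a fixed nonzero coordinate shares its block with at least $s$ others with probability at most $e^{-\gamma^2s_0/3}\le\beta$. So overloaded blocks contain at most $2\beta d$ nonzero entries in expectation.

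Apart from raw descriptions, each block costs at most $\log_2N+3$ bits, including its flag and its share of the unary code for $m$. By Lemma 6, the expected length is at most
$$(\log_2N+3+10\Lambda s\beta)\,\mathbb Em+8\Lambda\beta d\;\le\;\Big(3+\frac d{s_0}\Big)\big(\log_2N+3+18\Lambda s\beta\big).$$
Since $\nu s\ge10\ln s$ and $\Lambda\le s$, we have $18\Lambda s\beta\le1$ and
$$\ln N\le(1+3\gamma)K+2\nu s+7\ln s\le(1+3\gamma)K+3\nu s.$$
Using $4\le\nu s\le\gamma K/80$, we bound the expected length by
$$\Big(3+\frac{(1+\gamma)d}s\Big)(1+4\gamma)K\log_2e\;\le\;(1+\eta)Dd\log_2e+6K.$$

For the fast protocol, the expected length is at most $\Lambda\,\mathbb E\ell\le\Lambda(1+\theta d+1/\delta)$. The claim follows from $\ln Z\le\varepsilon+\ln k$ and $\theta\le\min\{\varepsilon,1\}$. ∎

### 4.3 Computation Cost

**Theorem 4.** *The expected encoding time is $2^{O(K)}(d+1)$ for the main protocol and $O(d/\eta+1/\eta^2)$ for the fast protocol, with absolute constants. After preprocessing the message within the same bounds, the server can compute any $Y_i$ in constant time.*

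*Proof.* For the fast protocol, store the nonzero cells in a hash table. Step 5 takes expected time $O(w)$: use rejection if $w\le B/2$, and list all cells otherwise. Given $\ell$, the nonzero cells form a uniform $w$-subset of $[B]$, by symmetry. Bucket sort therefore orders them in expected time $O(w)$. The total is $O(d+\mathbb Ew)$, and $\mathbb Ew=O(d/\eta+1/\eta^2)$. The server stores the cells in a static dictionary.

For the main protocol, each of $N$, $s$, $1/\beta$ and $1/\delta$ is $2^{O(K)}$. The same holds for $1/q\le1+e^\varepsilon$, because $s\ge1/\delta$ implies $K\ge\varepsilon$. We can therefore store tables as arrays. On a block with $t$ nonzero entries, one run of Filter then takes expected time $2^{O(K)}(t+1)$, for every $U$.

We evaluate $G_x(\ell_0,a)$ by dynamic programming over the cells in increasing order. The state consists of the number $j$ of occupied cells and the number of kept entries so far. Both are at most $2s$.

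Suppose that $z\ge1$ nonzero entries hash to the current cell, and that $z'$ of them satisfy $Y_i=x_i$. Keeping $c$ of the $z$ entries has weight $\binom zc\theta^c(1-\theta)^{z-c}$. If $c\ge1$, the leader is uniform among all $z$ entries. As $g_j$ is affine, Lemma 2 then contributes a further factor $g_j(z'/z)$ if the cell is nonzero, and $0$ otherwise. At the end, we weight each state by $\kappa$ and sum. One evaluation takes $O(B+s^2(t+1))$ time.

Block uses $N$ evaluations in step 1. In step 2, the trials are independent given $U$, and each is accepted with probability at least $\beta$. By Wald's identity, a block takes expected time $2^{O(K)}(t+1)$. Summing over the blocks and using $\mathbb Em\le3+d$ gives the encoding bound. The server expands each table into an array, after which Decode takes constant time. ∎

### 4.4 Lower Bounds

Part (a) below applies the standard mutual-information bound for channel simulation (see [12], and [9] for filters). Part (b) extends the rigidity argument of [3] to a positive privacy slack.

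**Theorem 5.**

*(a) Let $1\le d\le n$. Every exact protocol has an input with $d$ nonzero entries on which its expected length is at least*
$$\Big(1-\frac{2e^\varepsilon}{\lfloor n/d\rfloor}\Big)Dd\log_2e.$$

*(b) Let $\eta\ge0$, and let $t\ge0$ be an integer with $t\le qn$ and $\eta\varepsilon t\le1$. On the zero vector, every exact $(1+\eta)\varepsilon$-private protocol has expected length at least $(\varepsilon t\log_2e-1)/(4e)$.*

*Proof.* Here $U$ is all of the shared randomness. The expected length of a prefix-free message is at least its conditional entropy $H(M\mid U)$ in bits [6].

(a) Take $d$ disjoint groups of $b=\lfloor n/d\rfloor$ coordinates. Let $X$ have the symbol $1$ at one independent uniform position of each group, and zeros elsewhere. Then $H(M\mid U)\ge I(X;M,U)\ge I(X;Y)$.

The groups are independent. Each contributes $D-\mathrm{KL}(\bar P\,\|\,P_0^{\otimes b})$ nats to $I(X;Y)$, where $\bar P$ has density $b^{-1}\sum_iL_1(y_i)$ with respect to $P_0^{\otimes b}$. The KL divergence is at most the variance of this density, which is
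$$\frac{(e^\varepsilon-1)^2(1+e^{-\varepsilon})}{bZ}=\frac{2D\sinh\varepsilon}{b\,\varepsilon}\le\frac{2e^\varepsilon D}b.$$
So the bound holds on average over $X$, and hence for some input.

(b) Let $\rho_x$ be the conditional probability, on input $x$ and given $U$, of the observed message. Run the protocol on the zero vector.

Fix $y$ with at least $t$ nonzero entries. Let $x$ agree with $y$ on $t$ of them and vanish elsewhere. Privacy and exactness give
$$\rho_x/\rho_0\le e^{\varepsilon t+1},\qquad\mathbb E[\rho_x/\rho_0\mid Y=y]=\prod_{i:x_i\neq0}L_{x_i}(y_i)=e^{\varepsilon t}.$$
Given $Y=y$, the ratio therefore exceeds $e^{\varepsilon t}/2$ with probability at least $1/(2e)$. On that event, $\rho_x\le1$ forces $\rho_0\le2e^{-\varepsilon t}$.

The number of nonzero entries of $Y$ has law $\mathrm{Bin}(n,q)$, so it is at least $\lfloor qn\rfloor\ge t$ with probability at least $1/2$ [11]. Hence
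$$H(M\mid U)=\mathbb E\log_2(1/\rho_0)\ge\frac{\varepsilon t\log_2e-1}{4e}.\qquad∎$$

Fix $\varepsilon$ and $k$. With $\eta=0$, part (b) gives $\Omega(n)$ bits. With small $\eta>0$ and large $n$, it shows that the additive term in Theorem 3 must be $\Omega(1/\eta)$.

## 5 Potential Applications

Both protocols are exact, so every estimator designed for randomized response keeps its distribution.

**Graphs.** For $k=2$, our guarantee is edge-local differential privacy, and it holds without making degrees public. The usual unbiased estimate of an adjacency bit has variance $1/(4\sinh^2(\varepsilon/2))$. To certify a budget $\varepsilon^*$ against the server, the protocol of [10] uses $\varepsilon=\varepsilon^*/(2\alpha)$, whereas ours use $\varepsilon=\varepsilon^*/(1+\eta)$. By convexity of $\sinh$, the variance falls by a factor of at least $(2\alpha/(1+\eta))^2$. For the value $\alpha=2$ used in the experiments of [10], this bound tends to $16$ as $\eta\to0$.

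**Ratings and genetic variants.** For $k>2$, the same budget protects both the presence of an entry and a change between two non-trivial values. At fixed $\varepsilon$, the rate $D$ decreases as the alphabet grows.

## 6 Conclusion

Randomized response on sparse vectors can be reproduced exactly, in time linear in the sparsity, with the privacy parameter and the communication rate both within a factor $1+\eta$ of optimal.

Two questions remain open. For fixed $\varepsilon$ and $k$, the best additive term lies between order $1/\eta$ and order $\eta^{-2}\log(2/\eta)$. We also do not know whether the optimal rate can be reached with a running time polynomial in $1/\eta$.
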